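# Constant Awake Complexity for Dominating Set in Sparse Graphs, Bounded-Frequency Set Cover, and Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Pai, and Pemmaraju recently gave an $O(\log\Delta)$-approximation for *Minimum Dominating Set* (MDS) in the sleeping CONGEST model with $O(\log\Delta)$ awake rounds per node. We show that on graphs of bounded arboricity the same guarantee needs only a **constant** number of awake rounds. More precisely, given a bound $\alpha$ on the arboricity, $O_\alpha(k)$ awake rounds suffice for an $O(\alpha+\log^{(k)}\Delta)$-approximation, where $\log^{(k)}$ is the $k$-fold logarithm. In particular, $O_\alpha(\log^*\Delta)$ awake rounds give an $O(\alpha)$-approximation.

The main ingredient is an $(f+\varepsilon)$-approximation for weighted set cover of frequency $f$, whose awake complexity depends only on $f$ and $\varepsilon$. On general graphs and for fixed $\varepsilon$, we also obtain constant awake complexity for $(2+\varepsilon)$-approximate weighted vertex cover and $(1+\varepsilon)$-approximate maximum matching.

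Approximation ratios hold in expectation. Feasibility and the awake bounds hold in every execution. For fixed $\alpha$, $f$ and $\varepsilon$, the number of rounds is polylogarithmic in $\Delta$.

**Keywords:** minimum dominating set, set cover, arboricity, sleeping CONGEST, awake complexity

## 1 Introduction

The MDS problem asks for a smallest vertex set that meets every closed neighborhood $N^+(v)$ of a graph. In CONGEST, an $O(\log\Delta)$-approximation can be found in $O(\log^2\Delta)$ rounds [16]. Kuhn, Moscibroda, and Wattenhofer [17] proved that polylogarithmic approximations of MDS, vertex cover, and maximum matching require $\Omega(\log\Delta/\log\log\Delta)$ rounds.

Sparsity does not remove this barrier. Dory, Ghaffari, and Ilchi [7] gave an $O(\alpha)$-approximation in $O(\log\Delta)$ rounds for graphs of arboricity $\alpha$, and extended the lower bound to arboricity 2. For set cover of constant frequency $f$, an $(f+\varepsilon)$-approximation takes $O(\log\Delta/\log\log\Delta)$ rounds [5], and the lower bound already applies to $f=2$.

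The sleeping model of Chatterjee, Gmyr, and Pandurangan [6] measures energy instead of time: a node pays only for the rounds in which it is awake. In this model a maximal independent set needs only $O(\log\log n)$ awake rounds per node [8, 11]. Ghaffari and Portmann [10] approximated matching and vertex cover with $O(1)$ awake rounds *on average over the nodes*.

For MDS, Ji, Pai, and Pemmaraju [14] achieved an expected $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds. They ask whether $o(\log\Delta)$ is possible, and whether the method of [17] yields awake lower bounds. We study the strongest form of these questions.

> **Core Question:** Can a covering problem that is subject to the round lower bound of [17] be approximated with every node awake only a constant number of times?

### 1.1 The Sleeping Model

Rounds are synchronous and nodes have $O(\log n)$-bit identifiers. An awake node may send $O(\log n)$ bits to each neighbor, and it chooses the round in which it next wakes up. A message is delivered only if its recipient is awake in the same round. The *awake complexity* is the largest number of awake rounds of any node.

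Nodes know $n$, a bound $2\le\Delta\le n$ on closed-neighborhood sizes, and $\alpha$ or $f$ where relevant. Input weights are positive integers bounded by $\operatorname{poly}(n)$.

We phrase set cover as covering a hypergraph $(V,E)$. The sets are the *vertices*, with weights $c_v$. Each element is an *edge*, consisting of the at most $f$ sets that contain it. As usual, the network is the incidence graph, so vertices and edges are both nodes. For vertex cover, matching and MDS, the network is the input graph itself.

Subscripts in $O(\cdot)$ indicate what the hidden constant depends on. A message of $O_f(\log n)$ bits is sent in $O_f(1)$ rounds. Logarithms are binary, and we set $\log^{(0)}x=x$ and $\log^{(k+1)}x=\max\{2,\log\log^{(k)}x\}$.

### 1.2 Our results

In all three theorems, the output is always feasible and the awake and round bounds always hold.

**Theorem 1.** *For all integers $\alpha,k\ge1$, there is a sleeping CONGEST algorithm that, on graphs of arboricity at most $\alpha$, computes an $O(\alpha+\log^{(k)}\Delta)$-approximate dominating set in expectation. It has awake complexity $O_\alpha(k)$ and uses $O_\alpha(1)\cdot(\log\Delta)^{O(\alpha^2)}$ rounds.*

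For bounded arboricity, $k=1$ matches the approximation of [14] with constant awake complexity. Taking $k=\log^*\Delta$ gives an $O(\alpha)$-approximation. No orientation of the graph needs to be given.

**Theorem 2.** *For fixed $f\ge2$ and $\varepsilon\in(0,1/2]$, weighted set cover of frequency at most $f$ has an expected $(f+\varepsilon)$-approximation in sleeping CONGEST. The algorithm has awake complexity $O_{f,\varepsilon}(1)$ and uses $O_{f,\varepsilon}\big((\log\Delta)^{(f-1)^2}\big)$ rounds.*

Theorem 2 uses the element nodes as relays. A graph has no such nodes, so the next result needs a separate argument.

**Theorem 3.** *For fixed $\varepsilon\in(0,1/2]$, the following can be computed on every graph in sleeping CONGEST, with awake complexity $O_\varepsilon(1)$ and in $O_\varepsilon(\log\Delta)$ rounds:*

1. *a $(2+\varepsilon)$-approximate minimum weight vertex cover, in expectation;*
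2. *a $(1+\varepsilon)$-approximate maximum cardinality matching, in expectation.*

Thus the round lower bounds of [7, 17] for these problems have no superconstant counterpart for awake complexity, at the ratios that we achieve with constantly many awake rounds. We do not resolve the awake complexity of MDS on general graphs.

### 1.3 Challenges and ideas

We start from the primal-dual scheme in which edge values grow geometrically until a vertex becomes tight. As in [10, 14], only a random sample of the nodes speaks in each step.

**Challenge 1: A speaker must know its own state.** That state depends on all earlier steps. Virtual binary trees [3, 11] deliver the information, but they cost $\Theta(\log\log\Delta)$ awake rounds here. For graphs, we instead recompute the past separately for every sample, an idea related to the recursive tests of Kapralov et al. [15]. The recomputations disagree, so we use a process whose relative error grows by only a constant factor per step. The sampling noise of early steps is small enough to absorb this growth.

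**Challenge 2: Hyperedges are correlated.** Most edges at $v$ may contain one other vertex $u$, and a sample that misses $u$ says nothing about them. We give such a pair a budget of its own and handle its edges recursively. To bound these budgets we use the minimal-fragment count of Park and Pham [19], which builds on [2], together with a second-moment version. As in Pitt's algorithm [20], the load of a vertex is charged to its probability of being chosen.

**Challenge 3: The recursion has many steps.** We arrange that an edge can influence other edges in only one step, and that constantly many bits describe this influence. These bits can be computed after the fact, when the last vertex of the edge wakes up.

**Challenge 4: Sparse graphs have unbounded frequency.** A node may have many potential dominators. We let it select $O(\alpha)$ of them, in such a way that few nodes lose their optimal dominator. One application of set cover then reduces the ratio of undominated nodes to the optimum from $R$ to $\operatorname{polylog}R$.

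### 1.4 Other related work

Ghaffari and Yeoh [12] give an $\tilde O(\log^2 n)$-approximation for general set cover. It uses $O(\log n\log\log n)$ awake rounds for sets and $O(\log\log n)$ for elements. They also improve the worst-case awake complexity of matching and vertex cover. We know their paper only through the summary in [14], which does not state the latter bounds, so we make no quantitative comparison with Theorem 3.

Exact MDS and vertex cover require nearly quadratic awake complexity [9]. For recent work on the round complexity of MDS in bounded arboricity, see [1].

## 2 Awake-efficient vertex cover

### 2.1 From second moments to good covers

This subsection applies to any hypergraph with edges of size at most $f$. Let $\mathrm{opt}(c)$ be the minimum weight of a cover. For $y:E\to\mathbb R_{\ge0}$, write $|y|=\sum_e y_e$ and $y(v)=\sum_{e\ni v}y_e$. We call $y$ a *packing* if $y(v)\le c_v$ for all $v$. Every packing satisfies $|y|\le\mathrm{opt}(c)$.

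For $K\ge1$, a *$K$-pair* is a random pair $(C,y)$ in which $C$ is always a cover, $y\ge0$ is bounded, and

$$\mathbb E\,c(C)\le K\,\mathbb E|y|,\qquad \sum_v \frac{\mathbb E[y(v)^2]}{c_v}\le K\,\mathbb E|y|.$$

The next lemma is an application of the local-ratio method [4].

**Lemma 4.** *Suppose an algorithm computes a $K$-pair for all positive weights, and let $\varepsilon\in(0,1/2]$. Then $O(K^2\log(K/\varepsilon))$ calls, each followed by $O(1)$ rounds with all nodes awake, produce a cover $C$ and a packing $z$ with $z(v)<c_v$ for all $v$. The slack $\sum_{v\in C}(c_v-z(v))$ has expectation at most $\varepsilon\,\mathrm{opt}(c)$. In particular, $\mathbb E\,c(C)\le(f+\varepsilon)\,\mathrm{opt}(c)$.*

*Proof.* Given a $K$-pair, set $z_e=0$ if some $v\in e$ has $y(v)>2Kc_v$. Otherwise let $z_e$ be $y_e/(4K)$, rounded down to a power of two if it is positive. Then $z(v)\le c_v/2$.

The discarded value is at most $\sum_v y(v)^2/(2Kc_v)$, whose expectation is at most $\mathbb E|y|/2$. Hence $\mathbb E|z|\ge\mathbb E|y|/(16K)$. With $K'=16K^2$, we get

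$$\mathrm{opt}(c)\le\mathbb E\,c(C)\le K'\,\mathbb E|z|\le K'\,\mathrm{opt}(c).\tag{1}$$

Replace $c_v$ by $c_v-z(v)$ and repeat. Each repetition lowers the optimum by at least $|z|$, so it multiplies the expected optimum by at most $1-1/K'$.

After $\lceil K'\ln(K'/\varepsilon)\rceil$ repetitions, make one more call and output its cover, together with the sum $z$ of the earlier packings. The slack is the residual weight of this cover, so (1) gives the stated bound. Finally, $c(C)\le f|z|+\text{slack}$. ∎

In our algorithms, a nonzero $y_e$ is at least the smallest weight divided by $\operatorname{poly}(\Delta)$, and a repetition at most halves a weight. The weights therefore have $O_f(r+\log n)$ bits after $r$ repetitions.

### 2.2 The algorithm

Let $G$ be a graph. Put $m_{uv}=\min\{c_u,c_v\}$ and $L=\lceil\log_{256}\Delta\rceil$. For $s\le L$, put $p_s=16^{s-L-1}$ and $\lambda_s=p_s^2$. We imitate the following deterministic process, which starts from $Z_0(v)=1$:

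$$Z_s(v)=Z_{s-1}(v)+\lambda_s\sum_{u\in N(v)}\frac{m_{uv}}{c_v}Z_{s-1}(u)^{-2},\qquad y^*_{uv}=\sum_{s=1}^L\frac{\lambda_s\,m_{uv}}{Z_{s-1}(u)^2Z_{s-1}(v)^2}.$$

The first increment of $Z(v)$ is at most 1, and each later increment is at most 256 times the previous one. Hence $Z_s(v)\le257Z_{s-1}(v)$. We also have $y^*(v)=c_v\sum_s(Z_s(v)-Z_{s-1}(v))/Z_{s-1}(v)^2$. Comparing this with the telescoping sum of $1/Z_{s-1}(v)-1/Z_s(v)$ gives

$$c_v\big(1-1/Z_L(v)\big)\le y^*(v)\le257\,c_v.\tag{2}$$

Samples are indexed by nonempty strictly decreasing sequences $\sigma$ with entries in $\{1,\dots,L\}$. The *level* of $\sigma$ is its last entry, and the empty sequence has level $L+1$. We write $\sigma s$ for $\sigma$ extended by $s$. There are $2^{L-s}$ sequences of level $s\le L$, and $\sum_s2^{L-s}p_s<1$.

Each vertex independently joins at most one sample. It joins $W_\sigma$ with probability $p_s$, where $s$ is the level of $\sigma$. For every vertex $v$, every $\sigma$, and every $s$ below the level of $\sigma$, define $Z_0^\sigma(v)=1$ and

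$$Z^\sigma_s(v)=Z^\sigma_{s-1}(v)+\frac{\lambda_s}{p_s}\sum_{u\in N(v)\cap W_{\sigma s}}\frac{m_{uv}}{c_v}\,a^{\sigma s}(u).$$

Here $a^{\sigma s}(u)$ is $Z^{\sigma s}_{s-1}(u)^{-2}$, rounded down by a factor of at most $e^{p_s}$ to an $O(\log\Delta)$-bit number.

**Algorithm 1: Cover-Awake**

1. All vertices exchange weights and choose their samples.
2. A vertex $u\in W_{\sigma s}$ listens in round $s$ and computes $a^{\sigma s}(u)$. It broadcasts this value and the index $\sigma s$ in the round numbered by the level of $\sigma$.
3. In round $L+1$ every vertex listens and computes $Z^\emptyset_0(v),\dots,Z^\emptyset_L(v)$. It rounds these down to powers of two $\hat Z_s(v)$ and sends them to its neighbors.
4. Define $y$ by the formula for $y^*$, with $\hat Z$ in place of $Z$. Let $C$ contain every $v$ with $\hat Z_L(v)\ge2$, and a cheaper endpoint of every edge that is still uncovered.

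The values needed in Line 2 are exactly those announced by the samples $W_{\sigma sr}$ with $r<s$. These samples listen in round $r$ and speak in round $s$. In Line 3 the exponents form a nondecreasing sequence bounded by $\log(\Delta+1)$, so they fit in $O(\log\Delta)$ bits. The algorithm thus has $O(\log\Delta)$ rounds and $O(1)$ awake complexity.

### 2.3 Analysis

Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Lemma 5 (Correctness of estimation).** *For all $v$, $\sigma$, $s$ below the level of $\sigma$, and integers $k\ge1$,*
$$\big\|(Z_s^\sigma(v)/Z_s(v))^{\pm1}\big\|_k\le e^{22kp_s}.$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Write $p=p_s$ and

$$Z=Z_s(v)=b+\sum_u w_u,\qquad \tilde Z=Z_s^\sigma(v)=\tilde b+\sum_{u\in W_{\sigma s}}\tilde w_u/p.$$

Here $u$ ranges over $N(v)$, and

- $b=Z_{s-1}(v)$ and $w_u=\lambda_s(m_{uv}/c_v)Z_{s-1}(u)^{-2}$;
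- $\tilde b=Z^\sigma_{s-1}(v)$ and $\tilde w_u=\lambda_s(m_{uv}/c_v)a^{\sigma s}(u)$.

Reveal all samples whose index begins with $\sigma r$ or $\sigma sr$ for some $r<s$. This determines $\tilde b$ and all $\tilde w_u$. A vertex lies in a revealed sample with probability $\delta=\sum_{r<s}2^{s-r}p_r\le p/7$. Let $I_u=0$ if $u$ does, and $I_u=1/(1-\delta)$ otherwise.

The remaining vertices join $W_{\sigma s}$ independently, and the conditional mean of $\tilde Z$ is $\bar Z=\tilde b+\sum_uI_u\tilde w_u$. Also put $N=b+\sum_uI_uw_u$, which has mean $Z$. All random summands of $\tilde Z$ and $N$ are at most $p$. By Lemma 14 in Appendix A, for every integer $j\ge1$,

$$\|(\tilde Z/\bar Z)^{\pm1}\|_j\le e^{jp}\ \text{ conditionally},\qquad \|Z/N\|_j\le e^{jp}.$$

The quotient $\bar Z/N$ is a weighted average of $R_0=\tilde b/b$ and the ratios $R_u=\tilde w_u/w_u$. Its weights are at most $e^pZ/N$ times the deterministic weights $\omega_0=b/Z$ and $\omega_u=w_u/Z$, which sum to 1. Using convexity of $1/x$ for the second inequality,

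$$\frac{\bar Z}{Z}\le e^p\sum_i\omega_iR_i,\qquad \frac Z{\bar Z}\le e^p\Big(\frac ZN\Big)^2\sum_i\omega_iR_i^{-1}.$$

The induction hypothesis at order $4k$ gives $\|R_i^{\pm1}\|_{2k}\le e^{p+176kp_{s-1}}=e^{p+11kp}$. Moreover, $\|(Z/N)^2\|_{2k}\le e^{8kp}$. By Cauchy–Schwarz, $\|(\bar Z/Z)^{\pm1}\|_k\le e^{2p+19kp}$. Multiplying by the conditional bound $e^{kp}$ completes the induction. ∎

**Proof of Theorem 3(1).** By Lemma 4, it suffices to show that Algorithm 1 computes an $O(1)$-pair.

Compare a term of $y_{uv}$ with the corresponding term of $y^*_{uv}$. By Lemma 5 and Hölder's inequality, their ratio and its inverse have $L^2$ norm $O(1)$. By Jensen's inequality, the ratio has mean $\Omega(1)$. Hence $\mathbb E|y|=\Omega(|y^*|)$ and $\|y(v)\|_2=O(y^*(v))$. Together with (2), this gives $\sum_v\mathbb E[y(v)^2]/c_v=O(|y^*|)=O(\mathbb E|y|)$.

In the notation of Lemma 5, an increment of $Z^\emptyset(v)$ has mean $\mathbb E\sum_uI_u\tilde w_u=O(\sum_uw_u)$. Markov's inequality and (2) give

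$$\Pr[\hat Z_L(v)\ge2]=O(\min\{1,Z_L(v)-1\})=O(y^*(v)/c_v).$$

An edge with $\hat Z_L=1$ at both ends has $y_{uv}\ge m_{uv}/256$, which pays for its cheaper endpoint. Thus $\mathbb E\,c(C)=O(\mathbb E|y|)$. ∎

Theorem 3(2) follows by an augmentation argument, given in Appendix B.

## 3 The Pack algorithm

We now turn to hypergraphs. This section describes a random process, and Section 4 implements it in the sleeping model.

We preprocess the input in $O_f(1)$ rounds:

- Keep one copy of each edge, and delete every edge that properly contains another. The edges now form an antichain.
- For an edge $e=\{v\}$, put $v$ in the cover, set $y_e=c_v$, and remove $e$ and $v$.
- Round the weights down to powers of two. This at most doubles $K$.

We reset the parameters to
$$d^*=(f-1)^2,\qquad L=\lceil\log\Delta\rceil,\qquad \lambda_s=2^{s-L-d^*-f-1}\quad(0\le s\le L).$$
Note that $\Delta\lambda_0\le1/2$. The process samples each vertex at most once. An edge is *intact* while none of its vertices has been sampled.

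**Accounts.** An *account* $X$ has a support $S_X\subseteq V$ and a capacity $c_X$. An *instance* is a set of edges in which each edge $e$ has one account $X$ for each $v\in e$, with $v\in S_X\subsetneq e$. We call $v$ the *owner* of $X$. Many edges may share an account. In the initial instance $I_0$, vertex $v$ owns a single account, with support $\{v\}$ and capacity $c_v$.

The *price* of $e$ at level $s$ is
$$m_s(e)=\min_X\,c_X\lambda_s^{|e\setminus S_X|},$$
where the minimum is over the accounts of $e$.

**Cores.** Each call keeps its own family $\mathcal R_X$ of subsets of $V\setminus S_X$ for every account $X$. Its members are called *cores*. An edge $e$ is *caught* if $B\subseteq e$ for some core $B$ of one of its accounts. An account $X$ is *closed* if $\emptyset\in\mathcal R_X$, and *open* otherwise.

**Algorithm 2: Pack$(I,t)$**

Start with no cores. For $s=0,\dots,t$, perform the following *step*. Then return the families $\mathcal R_X$.

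1. An edge of $I$ is *active* if it is intact and all its accounts are open. An active edge that is not caught is *free*. Add $m_s(e)$ to $y_e$ for every free edge $e$.
2. Each active caught edge $e$ picks one of its accounts $X$ and an inclusion-minimal $B\in\mathcal R_X$ with $B\subseteq e$, breaking ties by identifiers. These edges form an instance $I'$. In $I'$, edge $e$ replaces $X$ by the *child* account $(X,B)$, which has the same owner, support $S_X\cup B$, and capacity $c_X\lambda_s^{|B|}$. It keeps its other accounts.
3. If $s>0$ and the current depth is less than $d^*$, call Pack$(I',s)$, even if $I'$ is empty. Let $\mathcal R'$ be the returned families; they are empty if no call is made. An edge that is still intact is *pending* if it was free in Line 1, or if it lies in $I'$ and is not caught by $\mathcal R'$.
4. Let $\mathcal F_X$ consist of the members of $\mathcal R'_X$, the sets $B\cup A$ with $A\in\mathcal R'_{(X,B)}$, and $\emptyset$ if $X$ is closed. Discard all sets that contain a sampled vertex.
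5. *(Test.)* Put each unsampled vertex into a sample $W$ independently with probability $\lambda_s$. Replace $\mathcal R_X$ by $\{A\setminus W:A\in\mathcal F_X\}$. For each pending edge $e$ and each of its accounts $X$, toss a coin with success probability $m_s(e)/(c_X\lambda_s^{|e\setminus S_X|})$. If the coin succeeds and $W$ meets $e\setminus S_X$, add $(e\setminus S_X)\setminus W$ to $\mathcal R_X$.

A *run* is the call Pack$(I_0,L)$, at depth 1, starting from $y=0$.

The sequence of tests does not depend on the input. By induction on $d$, the rates of all tests in a call Pack$(\cdot,t)$ with $d$ available depths sum to at most $(2^{d+1}-2)\lambda_t$. In a run, therefore,

$$\sum_{\text{tests}}\text{rate}\le2^{-f}\le\frac1{f+1}.\tag{3}$$

Every core descends, through Lines 4 and 5, from a set added by a pending edge. We call such an edge a *witness* of the core.

**Lemma 6.** *If $e'$ is a witness of $B\in\mathcal R_X$, then $S_X\cup B\subsetneq e'$, and all vertices of $e'\setminus(S_X\cup B)$ have been sampled. Consequently $S_X\cup B$ contains no edge. Moreover, $I'$ is always a valid instance, and it is empty whenever Line 3 makes no call.*

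*Proof.* The first claim holds when the core is created. Line 4 preserves the union of support and core, and Line 5 removes only sampled vertices. The second claim follows because the edges form an antichain.

In particular, child supports are proper subsets of their edges. The total size of the supports of $e$ starts at $|e|$, grows with each depth, and is at most $|e|(|e|-1)$. Thus no edge reaches a depth above $(|e|-1)^2\le d^*$. Finally, in step 0 there are no cores. ∎

### 3.1 Fragments

**Lemma 7.** *Let $W$ contain each point $x$ of a finite set independently with probability $p_x$, and put $\mu(B)=\prod_{x\in B}p_x$. Let $\mathcal F$ be a family of sets of size at most $f$, and let $\pi$ be the probability that $W$ contains a member of $\mathcal F$. Let $\Phi$ be the sum of $\mu(B)$ over the inclusion-minimal members $B$ of $\{A\setminus W:A\in\mathcal F\}$. Then*
$$\mathbb E\Phi\le2^f\pi,\qquad \mathbb E\Phi^2=O_f(\pi).$$

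*Proof.* Call the sets $A\setminus W$ *fragments*, and let $P(\cdot)$ be the probability of an outcome of $W$. If $B$ is disjoint from $W$, then $P(W)\mu(B)\le P(W\cup B)$.

If $B$ is a minimal fragment, then $Z=W\cup B$ contains a member of $\mathcal F$, and every such member contains $B$. So each $Z$ arises from at most $2^f$ pairs $(W,B)$. Summing over $Z$ gives the first bound. This is the count from [19].

For two minimal fragments $B$ and $B'$, put $Z=W\cup B\cup B'$. Then $P(W)\mu(B)\mu(B')\le P(Z)$. It remains to show that each $Z$ arises from $O_f(1)$ triples $(W,B,B')$.

Let $\mathcal F_Z$ be the nonempty family of members of $\mathcal F$ inside $Z$, and let $x\in B$. The set $B'\setminus B$ misses some member of $\mathcal F_Z$. Every member that it misses lies in $W\cup B$, and hence contains $x$. So $x$ belongs to a minimal hitting set of $\mathcal F_Z$ of size at most $f+1$.

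Branching on the points of an unhit member shows that there are at most $f^{f+1}$ such hitting sets. The same argument applies to $B'$. Thus $B$ and $B'$ lie in a set of $O_f(1)$ points determined by $Z$. ∎

**Lemma 8 (One test).** *Condition on everything before the test of step $s$. Let $X$ be an open account, and let $\pi$ be the probability that the test closes it. After the test, put*
$$\Gamma=\sum_{B\text{ minimal in }\mathcal R_X}\lambda_s^{|B|}+\sum_e\frac{m_s(e)}{c_X},$$
*where $e$ ranges over the intact uncaught edges that use $X$. Then all these edges were pending, and $\mathbb E\Gamma$ and $\mathbb E\Gamma^2$ are $O_f(\pi)$. Moreover,*

$$\mathbb E\sum_{B\in\mathcal R_X}\lambda_s^{|B|}\le2^f\Big(\sum_{A\in\mathcal F_X}\lambda_s^{|A|}+\sum_{e\text{ pending, using }X}\frac{m_s(e)}{c_X}\Big).\tag{4}$$

*Proof.* An edge that is intact and uncaught after the test was active in this step. Had it been caught by $\mathcal R'$, Lines 4 and 5 would have left it caught. So it was pending.

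Apply Lemma 7 with the unsampled vertices and the coins $\xi_e$ of $X$ as points, a coin being present when it succeeds. The family consists of $\mathcal F_X$ and the sets $(e\setminus S_X)\cup\{\xi_e\}$ for pending edges $e$ using $X$. The latter have $\mu$-value $m_s(e)/c_X$. The test closes $X$ exactly when all points of some member are present.

The new cores are fragments. Every other fragment either contains a coin or equals $e\setminus S_X$ for some edge $e$. By Lemma 6, a fragment of these two kinds is not contained in a core. So minimal cores are minimal fragments.

An intact uncaught edge $e$ has the fragment $e\setminus S_X$ or $(e\setminus S_X)\cup\{\xi_e\}$. This fragment has $\mu$-value at least $m_s(e)/c_X$. It contains no core, no coin of another edge, and no set $e'\setminus S_X$ of another edge. It is therefore minimal, and different from all other fragments counted. Hence $\Gamma\le\Phi$.

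Finally, every member $A$ of the family satisfies $\mathbb E\mu(A\setminus W)=\prod_{x\in A}p_x(2-p_x)\le2^f\mu(A)$. Summing gives (4). ∎

### 3.2 Approximation analysis

The next two lemmas hold for every call, conditioned on everything before it. Both are proved by induction from depth $d^*$ down to depth 1. The constants grow with each depth, but depend only on $f$.

**Lemma 9 (Loads).** *Let $c_X\ell_X$ be the total value added to the edges using $X$ during a call, including its recursive calls. Let $\pi_X$ be the probability that $X$ is closed on return. Then $\mathbb E\ell_X$ and $\mathbb E\ell_X^2$ are $O_f(\pi_X)$.*

*Proof.* Let $q_s$ be the probability that $X$ becomes closed in step $s$, so that $\sum_sq_s=\pi_X$. Write $\ell_X=\sum_s(a_s+b_s)$. The term $b_s$ comes from edges that keep $X$ in the recursive call of step $s$. The term $a_s$ comes from free edges and from edges that use children of $X$.

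If the recursive call closes $X$, then so does the test that follows it. By induction, $\mathbb Eb_s$ and $\mathbb Eb_s^2$ are $O_f(q_s)$.

For $s\ge1$, we have $a_s=0$ if $X$ is closed. Otherwise,
$$a_s=\sum_{e\text{ free, using }X}\frac{m_s(e)}{c_X}+\sum_B\lambda_s^{|B|}\,\ell'_{(X,B)},$$
where $\ell'$ refers to the recursive call. Given the start of step $s$, each $\ell'_{(X,B)}$ has $L^2$ norm $O_f(1)$ by induction. Since $\lambda_s=2\lambda_{s-1}$, the conditional $L^2$ norm of $a_s$ is $O_f(\Gamma)$, where $\Gamma$ belongs to the test of step $s-1$. By Lemma 8, $\mathbb Ea_s$ and $\mathbb Ea_s^2$ are $O_f(q_{s-1})$.

In step 0, all edges are free and pending, and $a_0=\sum_em_0(e)/c_X\le\Delta\lambda_0\le1/2$. Edge $e$ closes $X$ with probability $m_0(e)/c_X$. Given that it does, any other edge does so with probability at most $\lambda_0$, because that edge has a vertex outside $e$. Hence $q_0\ge a_0/2$, and $a_0^2\le a_0\le2q_0$.

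Summing gives $\mathbb E\ell_X=O_f(\pi_X)$ and $\sum_s\mathbb E(a_s+b_s)^2=O_f(\pi_X)$.

For the cross terms, note that $a_s+b_s$ is determined before the test of step $s$. Conditioned on that history, the same first-moment estimates bound the expectation of $\sum_{s'>s}(a_{s'}+b_{s'})$ by $O_f(1)$. So the cross terms contribute $O_f(\mathbb E\ell_X)$. ∎

**Lemma 10 (Cost).** *Let $Y$ be the total value added during Pack$(I,t)$. On return, put*
$$w=\sum_Xc_X\sum_{B\in\mathcal R_X}\lambda_t^{|B|}+\sum_{e\in I\text{ intact, uncaught}}m_t(e).$$
*Then $\mathbb Ew=O_f(\mathbb EY)$.*

*Proof.* In step $s$, multiply the bracket in (4) by $c_X$ and sum over the open accounts. Call the result $P_s$.

Passing to a child account preserves prices at level $s$. It also preserves the weight of cores, since $c_{(X,B)}\lambda_s^{|A|}=c_X\lambda_s^{|B\cup A|}$. Therefore $P_s\le f(w'_s+Y_s)$, where $w'_s$ is the quantity $w$ of the recursive call and $Y_s$ is the value added in Line 1. By induction, $\sum_s\mathbb EP_s=O_f(\mathbb EY)$.

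An account closed in a step $s<t$ ends with $\emptyset$ as its only core, and (4) counts this core in step $s$. All other final cores are counted by (4) in step $t$. The intact uncaught edges were pending in step $t$, so their prices sum to at most $P_t$. Thus $\mathbb Ew\le(2^f+1)\sum_s\mathbb EP_s$. ∎

At the end of a run, each intact edge names one vertex. A caught edge names the owner of an account that catches it, and an uncaught edge names its cheapest vertex. Let $C_0$ be the set of named vertices.

**Corollary 11.** *The set $C_0$ covers all intact edges. Both $\mathbb E\,c(C_0)$ and $\sum_v\mathbb E[y(v)^2]/c_v$ are $O_f(\mathbb E|y|)$.*

*Proof.* We have $c(C_0)\le\lambda_L^{-f}w$. By Lemma 9, the second quantity is $O_f(\sum_Xc_X\pi_X)=O_f(\mathbb Ew)$. Apply Lemma 10. ∎

## 4 Awake-efficient Pack

### 4.1 Random choices

Order the steps of a run by the times of their tests. As in the first-success sampling of [14], each vertex draws in advance the test in which it is sampled. We call this test its *slot*, and the slot is $\infty$ if the vertex is never sampled. Let $\mathrm{first}(e)$ and $\mathrm{last}(e)$ be the smallest and largest slots in $e$. Let $J(e)$ be the set of vertices of $e$ with slot $\mathrm{last}(e)$.

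The coins of $e$ have an effect only in the test $\mathrm{first}(e)$, and their probabilities are powers of two. So $e$ can fix them in advance with one random $O_f(\log n)$-bit number per vertex.

An edge cannot afford to learn all contributions to $y_e$. Instead it independently picks at most one *query step*, choosing each step with probability equal to its rate. This is possible by (3). If $e$ is free in its query step, and that step has level $s$, it sets $\hat y_e=m_s(e)/\lambda_s$. Otherwise it sets $\hat y_e=0$.

Given the run, the values $\hat y_e$ are independent, have means $y_e$, and satisfy $\hat y_e\le c_v$ for all $v\in e$. Hence

$$\mathbb E|\hat y|=\mathbb E|y|,\qquad \mathbb E[\hat y(v)^2]\le\mathbb E[y(v)^2]+c_v\,\mathbb E\,y(v).\tag{5}$$

### 4.2 Wake schedule

**Lemma 12.** *The set $C_0$ and the values $\hat y_e$ of one run can be computed with awake complexity $O_f(1)$ in $O_f((\log\Delta)^{d^*})$ rounds.*

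*Proof.* Initially, every edge collects the identifiers, weights and slots of its vertices. It sends these, together with its own random choices, to all its vertices.

*States.* Consider a moment at which $e$ is intact. The *state* of $e$ records, for each call in progress, whether $e$ belongs to its instance, the accounts of $e$, and whether $e$ is active or free. Just before a test, the state also records whether $e$ is pending.

An account is named by its owner and the cores added at the successive depths, all of which are subsets of $e$. The state is therefore determined by the answers to $O_f(1)$ *questions* of the form "is $B\in\mathcal R_X$?", with $S_X\cup B\subseteq e$. These questions concern the current families of the calls in progress and the families just returned. We include all possible account names, so the list of questions is known in advance.

Edge $e$ needs its state at up to two moments:

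- just before the test $\mathrm{first}(e)$, or at the end of the run if $\mathrm{first}(e)=\infty$; we call this state the *record* of $e$;
- at Line 1 of its query step, if it is still intact then.

*Witnesses.* An answer is positive exactly when the core has a witness. An edge $e'$ creates cores only in the test $\mathrm{first}(e')$, and Lines 4 and 5 treat each core separately. So the record and the initial data of $e'$ determine all cores that it witnesses, at all times.

Suppose that $e'$ witnesses a question of $e$. Then $\mathrm{first}(e')<\mathrm{first}(e)$. By Lemma 6, $e'$ meets $e$, and all vertices of $e'\setminus e$ were sampled while $e$ was intact. It follows that $J(e')\subseteq e$.

Define $\mathrm{key}(e)=(\mathrm{last}(e),|J(e)|)$, ordered lexicographically. We conclude that

$$\mathrm{key}(e')<\mathrm{key}(e)\quad\text{or}\quad J(e')=J(e).\tag{6}$$

*Schedule.* Reserve a block of $O_f(1)$ rounds for each possible key, in increasing order. A vertex is awake in the $f$ blocks whose first coordinate is its slot. An edge is awake whenever one of its vertices is. Each block has three parts.

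1. Each edge $e$ with this key sends the positive answers it has received so far to the vertices of $J(e)$.
2. Each awake vertex $v$ computes the records of the edges $e$ with this key and $v\in J(e)$, in increasing order of $\mathrm{first}(e)$.
3. Each awake vertex tells each incident edge which of its questions are witnessed by records that the vertex knows.

We show by induction that Part 2 is correct. A witness $e'$ with a smaller key was reported to $e$ in an earlier block, by the vertices of $J(e')\subseteq e$. By (6), any other witness has $J(e')=J(e)$. It also has a smaller value of $\mathrm{first}$, so $v$ has just computed its record. Thus $v$ knows all positive answers.

After Part 3, edge $e$ knows them as well. In one final round, every edge reports $\hat y_e$ and the vertex it names. A vertex is awake in $f$ blocks and an edge in at most $f^2$ blocks, and there are $O_f((L+1)^{d^*})$ blocks. ∎

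**Proof of Theorem 2.** Perform $f+1$ runs. By (3), each vertex can couple its slots so that it is sampled in at most one run, while each run keeps its correct distribution. Every edge then stays intact in some run. So the union $C$ of the sets $C_0$ is always a cover.

Take $\hat y$ from the first run. By Corollary 11, (5), and linearity of expectation, $(C,\hat y)$ is an $O_f(1)$-pair. Lemmas 4 and 12 complete the proof. ∎

## 5 Awake-efficient MDS

Let $G$ have arboricity at most $\alpha$, and put $a=\alpha+1$. Fix a minimum dominating set $D^*$ and write $\mathrm{OPT}=|D^*|$. For the analysis, orient $G$ with out-degrees at most $\alpha$.

Let $U$ be the set of undominated nodes. Every node simulates a *dominator*, and every node of $U$ also simulates an *element*. Element $v$ is adjacent to the dominators in $N^+(v)$. By the orientation, a set $P$ of dominators and a set $Q$ of elements span at most $a(|P|+|Q|)$ adjacencies. This implies:

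> $(*)$ If every member of one of the two sets has at least $2a$ neighbors in the other, then the first set is no larger than the second.

### 5.1 Selecting few dominators

**Lemma 13.** *Let $1\le T=O_\alpha(\log\Delta)$ be an integer, and put $\theta(T)=48a^3T(6T)^{2a+1}$. With awake complexity $O_\alpha(1)$ and in $O_\alpha(T)$ rounds, each $v\in U$ can compute a list $\Lambda(v)\subseteq N^+(v)$ of size less than $18a$ such that*
$$\mathbb E\,\big|\{v\in U:\Lambda(v)\cap D^*=\emptyset\}\big|\le2^{-T}|U|+\theta(T)\,\mathrm{OPT}.$$

*Proof.* We first describe one *trial*. Let $p=1/(6T)$, and let $A_0$ be the set of all dominators. In each step $i=1,\dots,T$:

- Every dominator and element that has not been sampled yet is sampled independently with probability $p$.
- An element sampled in step $i$ is *heavy* if at least $2a$ of its neighbors in $A_{i-1}$ are sampled in step $i$.
- The set $A_i$ consists of the still unsampled dominators that have at least $2a$ heavy neighbors from step $i$.

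An element finds the least $i\in\{0,\dots,T\}$ for which it has fewer than $6a$ neighbors in $A_i$, and lists those neighbors. If there is no such $i$, it is *bad* and lists nothing.

A given dominator or element is sampled with probability at most $1/6$. We perform three trials, coupled so that each is sampled in at most one of them. Let $\Lambda(v)$ be the union of the three lists.

*Schedule.* Sampling steps are drawn in advance. A dominator sampled in step $i$ listens to the heavy elements of step $i-1$, and then announces whether it lies in $A_{i-1}$. An element sampled in step $i$ listens to these announcements and speaks in step $i+1$. At the end, all nodes wake up. Heavy elements announce their steps, and each dominator then sends its membership bits for $A_0,\dots,A_T$.

*Bad elements.* By $(*)$, $|A_i|$ is at most the number of heavy elements of step $i$. That number is in turn at most the number of members of $A_{i-1}$ sampled in step $i$. Hence $\mathbb E|A_1|\le p|U|$ and $\mathbb E|A_i|\le p\,\mathbb E|A_{i-1}|$.

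By $(*)$ again, a trial has at most $|A_T|$ bad elements. Over the three trials their expected number is at most $3p^T|U|\le2^{-T}|U|$.

*Lost dominators.* Fix a dominator $u$ and the history before step $i$. Let $Q$ be the set of unsampled neighbors of $u$ that have at least $6a$ neighbors in $A_{i-1}$.

Call a dominator *popular* if it has at least $2a$ neighbors in $Q$. By $(*)$ there are at most $|Q|$ popular dominators, so they have at most $2a|Q|$ adjacencies to $Q$. Hence at least half of $Q$ has at most $4a$ popular neighbors. For each such element, choose a set of $2a$ unpopular neighbors in $A_{i-1}$.

Each chosen set meets fewer than $4a^2$ chosen sets, counting itself. So we can find $M\ge|Q|/(8a^2)$ elements whose chosen sets are pairwise disjoint. Each of them is sampled together with its chosen set, and so becomes heavy, independently with probability $p^{2a+1}$.

The waiting time for $2a$ such successes has mean $2a/p^{2a+1}$. By Markov's inequality,

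$$|Q|\cdot\Pr[u\text{ has fewer than }2a\text{ heavy neighbors in step }i]\le16a^3p^{-(2a+1)}.\tag{7}$$

Now let $v$ be an element that is bad in no trial, and let $u\in N^+(v)\setminus\Lambda(v)$. In some trial, neither $u$ nor $v$ is sampled. Let $i$ be the index that $v$ chooses in that trial. Then $u\notin A_i$, so $i\ge1$ and $u$ has fewer than $2a$ heavy neighbors in step $i$. By the minimality of $i$, the element $v$ lies in the corresponding set $Q$.

Summing (7) over the three trials, the $T$ steps, and all $u\in D^*$ gives $\theta(T)\,\mathrm{OPT}$. ∎

### 5.2 The tradeoff theorem

Put $R_0=\Delta$ and $T_j=\lceil\log R_j\rceil$. Let $\delta_j$ be the largest power of two that is at most $1/(T_j(\theta(T_j)+1))$, and put $R_{j+1}=3/\delta_j$. Then $R_{j+1}\le\beta_0(\log R_j)^b$, where $b=2a+3$ and $\beta_0$ depends only on $\alpha$. We choose two constants, also depending only on $\alpha$.

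- Choose $R^*$ so that $R_j>R^*$ implies $T_{j+1}\le T_j/2$.
- Choose $\hat R\ge\max\{2,R^*\}$ so that $R_{k+1}\le\hat R\log^{(k)}\Delta$ for all $k$.

To see that $\hat R$ exists, take $\beta\ge1$ with $\beta_0(\log\beta+b)^b\le\beta$. Induction on $j$ gives $R_j\le\beta(\log^{(j)}\Delta)^b$, and $(\log^{(k+1)}\Delta)^b=O_\alpha(\log^{(k)}\Delta)$.

**Algorithm 3: Sparse-MDS-Awake**

Start with $D=\emptyset$ and $c_u=1$ for all nodes $u$. Throughout, $U$ is the set of nodes not dominated by $D$.

*Phase 1: reduction.* For $j=0,\dots,k$, stopping early if $R_j\le R^*$:

1. Compute lists by Lemma 13 with $T=T_j$.
2. For each $v\in U$, form the edge $\Lambda(v)\cup\{v^\circ\}$. Here $v^\circ$ is a new vertex of weight $\delta_j$, simulated by $v$.
3. Apply Lemma 4 to the pairs of Section 4, with $f=18a$ and $\varepsilon=1/2$. This gives a cover $C_j$ and a packing $z_j$.
4. Add the original nodes of $C_j$ to $D$, and subtract $z_j(u)$ from $c_u$ for every original node $u$.

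*Phase 2: cleanup, with all nodes awake.* Put $M=2a\hat R$.

5. Add to $D$ every node $u$ with $|N^+(u)\cap U|\ge M$.
6. Set $x_v=1/M$ for the nodes still in $U$, and $x_v=0$ for all others.
7. Add to $D$ every $u$ with $\sum_{v\in N^+(u)}x_v\ge1/2$. If the common value of $x$ on $U$ is at most $1/(8a)$, double $x$ on $U$ and repeat this line.
8. Add $U$ to $D$.

Lines 6–8 are the primal-dual algorithm of [7], started from a constant value.

**Proof of Theorem 1.** We may assume that $k\le\log^*\Delta$. Line 8 guarantees that $D$ is dominating.

*Rounds and awake rounds.* Each node simulates at most three nodes of the incidence graph, and each link carries at most two simulated links. An iteration of Phase 1 therefore costs $O_\alpha(1)$ awake rounds and $O_\alpha((\log\Delta)^{(f-1)^2})$ rounds. Phase 2 takes $O(\log M)=O_\alpha(1)$ rounds.

*Progress.* Let $U_j$ be the set $U$ before iteration $j$. We claim that $\mathbb E|U_j|\le R_j\,\mathrm{OPT}$. For $j=0$ this says $n\le\Delta\,\mathrm{OPT}$, which holds.

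Let $h_j$ be the number of lists in iteration $j$ that miss $D^*$. Lemma 13 and the claim for $j$ give
$$\mathbb E[\delta_jh_j]\le\mathrm{OPT}/T_j.$$
The optimum $\mathrm{opt}_j$ of the hypergraph is at most $\mathrm{OPT}+\delta_jh_j$, so $\mathbb E\,\mathrm{opt}_j\le2\,\mathrm{OPT}$.

Let $s_j$ be the slack of $C_j$. Every $v\in U_{j+1}$ has $v^\circ\in C_j$, so $\delta_j|U_{j+1}|\le|z_j|+s_j$. The right side has expectation at most $\frac32\mathbb E\,\mathrm{opt}_j\le3\,\mathrm{OPT}$. This proves the claim for $j+1$.

*Cost of Phase 1.* Over all iterations, an original node receives total load at most 1. An edge that misses $D^*$ has value at most $\delta_j$. Since $T_j$ at least halves between iterations,
$$\sum_j\mathbb E|z_j|\le\mathrm{OPT}+\sum_j\mathrm{OPT}/T_j\le3\,\mathrm{OPT}.$$

From $\mathrm{opt}_j\le f|z_j|+s_j$ and $\mathbb Es_j\le\mathbb E\,\mathrm{opt}_j/2$, we get $\mathbb Es_j\le f\,\mathbb E|z_j|$. When a node joins $D$, its unit cost equals its accumulated load plus its contribution to the slack. The expected cost of Phase 1 is thus at most $\sum_j\mathbb E[f|z_j|+s_j]\le6f\,\mathrm{OPT}$.

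*Cost of Phase 2.* At its start, $\mathbb E|U|\le\hat R\log^{(k)}\Delta\cdot\mathrm{OPT}$. The set $P$ added in Line 5 satisfies $M|P|\le a(|P|+|U|)$, and hence $|P|\le|U|/\hat R$.

After Line 5, every closed neighborhood has $x$-sum at most 1. Line 7 preserves this, because values are doubled only in neighborhoods whose sum is below $1/2$. Thus $\sum_vx_v\le\mathrm{OPT}$.

All values are at most $1/(4a)$, so a node added in Line 7 receives at least $1/4$ from its in-neighbors. There are at most $4\alpha\sum_vx_v$ such nodes. Each node added in Line 8 has $x_v>1/(8a)$, so there are at most $8a\sum_vx_v$ of them. Altogether,

$$\mathbb E|D|\le\big(120(\alpha+1)+\log^{(k)}\Delta\big)\,\mathrm{OPT}.\qquad∎$$

## 6 Conclusions

Constant awake complexity suffices for approximating vertex cover, matching, and bounded-frequency set cover. It also suffices for an $O(\log\Delta)$-approximation of MDS on graphs of bounded arboricity, although this task requires $\Omega(\log\Delta/\log\log\Delta)$ rounds.

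Our constants grow very quickly with $f$ and $\alpha$, so the results give no improvement for MDS on general graphs. It would be interesting to find the right dependence on these parameters. We also do not know whether the factor $\log^*\Delta$ is necessary for an $O(\alpha)$-approximation, or whether Theorem 2 can be achieved in $O_{f,\varepsilon}(\log\Delta)$ rounds.

## Appendix A: Moment bounds

**Lemma 14.** *Let $S=b+\sum_iX_i$, where $b\ge1$ and the $X_i\in\{0,x_i\}$ are independent with $0\le x_i\le\eta$. Then $\|(S/\mathbb ES)^{\pm1}\|_k\le e^{k\eta}$ for every integer $k\ge1$.*

*Proof.* Let $S_i=S-X_i+x_i$, so that $S_i\le(1+\eta)S$. For every function $g$, independence gives
$$\mathbb E[Sg(S)]=b\,\mathbb Eg(S)+\sum_i\mathbb EX_i\cdot\mathbb Eg(S_i).$$
Taking $g(x)=x^{k-1}$ and then $g(x)=x^{-k}$ yields
$$\mathbb ES^k\le(1+\eta)^k\,\mathbb ES\cdot\mathbb ES^{k-1},\qquad \mathbb ES^{-(k-1)}\ge(1+\eta)^{-k}\,\mathbb ES\cdot\mathbb ES^{-k}.$$
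By induction on $k$, $\mathbb E(S/\mathbb ES)^{\pm k}\le(1+\eta)^{k^2}$. ∎

## Appendix B: Maximum matching

We prove Theorem 3(2). The reduction combines McGregor's random layering [18] with parallel depth-first search [13]. Let $\nu$ be the matching number of $G$.

**Almost maximal matchings.** With unit weights, Algorithm 1 and (1) give a packing $z$ with $\mathbb E|z|=\Omega(\nu)$. Mark each edge independently with probability $z_e/4$, and keep the marked edges that have no marked neighbor. This gives a matching of expected size at least $|z|/8$.

Removing the vertices of a matching lowers the matching number by at least the size of that matching. We repeat the procedure $O(\log(1/\delta))$ times on the unmatched vertices. On any subgraph of $G$, the edges that remain between unmatched vertices then have a vertex cover of expected size at most $2\delta\nu$. Call this procedure Match$(\delta)$.

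**One phase.** Let $M$ be the current matching and put $h=\lceil6/\varepsilon\rceil$. Each unmatched vertex becomes a source or a sink uniformly at random. Each edge of $M$ picks a uniformly random direction and a uniformly random layer in $\{1,\dots,h\}$. A *layered path* is an augmenting path from a source to a sink that traverses edges of layers $1,2,\dots$ in order, each in its chosen direction.

There are at least $\nu-|M|-\nu/h$ vertex-disjoint augmenting paths with at most $h$ edges of $M$. Each of them becomes layered with probability at least $\gamma=(2h)^{-h}/4$.

Start a search path at every source, and perform $N$ iterations. In each iteration, apply Match$(\delta)$ to the edges that join the head of a search path to an unvisited sink, or to the entry of an unvisited edge of $M$ in the next layer. Then update the search paths:

- A matched head advances and marks its target as visited. The path is complete if the target is a sink.
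- An unmatched head retreats over its last edge of $M$. If the head is a source, it abandons the search.

At the end, augment $M$ along the complete paths. Let $g$ be their number.

**Analysis.** Each edge of $M$ is entered at most once and retreated from at most once. A path that is still searching has made one such move in every iteration. So at most $2\nu/N$ paths are still searching at the end.

We claim that every layered path meets a complete path, a path that is still searching, or one of the $N$ vertex covers left by Match. Suppose that some layered path meets none of them. Then its source abandoned the search. At that point the next target on the layered path had been visited, since the connecting edge avoids the covers. That target lies on no remaining search path, so a search later retreated from it. Continuing along the layered path, we find that its sink was visited. The sink therefore lies on a complete path, a contradiction.

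A search path has at most $2h+2$ vertices, so
$$\gamma\,(\nu-|M|-\nu/h)\le(2h+2)(\mathbb Eg+2\nu/N)+2N\delta\nu.$$
Choose constants $N$ and $\delta$ with $(4h+4)/N+2N\delta\le\gamma/h$. Then
$$\mathbb Eg\ge\frac{\gamma}{2h+2}\,(\nu-|M|-2\nu/h).$$

After $O_\varepsilon(1)$ phases, $\mathbb E|M|\ge(1-3/h)\nu\ge\nu/(1+\varepsilon)$. The whole procedure makes $O_\varepsilon(1)$ calls to Algorithm 1 and uses $O_\varepsilon(1)$ further rounds. ∎
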